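# Quantum Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Splitting methods exchange one vector per iteration, so their communication is the dimension times an iteration count set by the worst-conditioned direction. We show that quantum messages replace this product by a sum over directions. Suppose two agents share a $d\times d$ linear system $Mx=h$, such as the optimality conditions of a convex quadratic problem. A quantum version of the alternating direction method (ADM) returns the *whole solution, as classical numbers*, after $\tilde O(\|M^{-1}\|_*)$ qubits of communication, where $\|\cdot\|_*$ is the nuclear norm. For systems with $\|M^{-1}\|_*=O(d\log d)$ this is $\tilde O(d)$ qubits, whereas we prove that every classical protocol needs $\Omega(d^2)$ bits. Both bounds are tight up to logarithmic factors. On one machine with quantum random access memory, the method solves random dense systems in time $\tilde O(d^2)$.

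## 1. Introduction

The alternating direction method (Gabay & Mercier, 1976) is a standard tool for problems whose data sit on different machines. Each agent solves a local subproblem and passes a vector to the other. Wang & Banerjee (2012) and He & Yuan (2012) showed that the averaged iterates converge at rate $O(1/T)$, and the former built on this an online method aimed at distributed optimization. Behind such rates lies a question raised by Tsitsiklis & Luo (1987): how much must the agents communicate to obtain the solution?

For a linear system of dimension $d$ and condition number $\kappa$, iterative methods use $\tilde O(d\kappa)$ bits, and sending the data takes $\tilde O(d^2)$ bits. Quantum protocols can prepare a *state* proportional to the solution with $\tilde O(\kappa)$ qubits (Harrow et al., 2009; Montanaro & Shao, 2024). Reading a vector out of such a state takes about $d$ preparations (van Apeldoorn et al., 2023), which brings the cost back to $\tilde O(d\kappa)$. In this paper we avoid that multiplication.

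We consider the problem

$$Mx=h,\qquad M=M_A+M_B\in\mathbb R^{d\times d},\quad h=h_A+h_B, \tag{1}$$

where Alice holds $(M_A,h_A)$, Bob holds $(M_B,h_B)$, and all four have norm at most one. Unmarked norms are Euclidean or spectral. For $N\ge2$, let $\mathcal L(d,N)$ be the class of instances with

$$\|M^{-1}\|_*=\sum_{i=1}^d\frac1{\sigma_i(M)}\le N,$$

where singular values are listed in increasing order. Since $\|M\|\le2$, we have $d\le2N$.

The agents know $d$, $N$ and an accuracy $\epsilon$, and local computation is free. A protocol *solves* the class if, on every instance, Alice outputs a classical vector within $\epsilon$ of $x^*=M^{-1}h$ with probability at least $2/3$. Its cost is the worst-case number of bits or qubits sent. The notation $\tilde O$ hides powers of $\log(N/\epsilon)$.

We propose a quantum ADM (QADM) that solves $\mathcal L(d,N)$ with $\tilde O(N)$ qubits and no prior entanglement. As $\|M^{-1}\|_*\le d\|M^{-1}\|$, it is never worse than the iterative methods above, up to logarithms, and it can be better by a factor of nearly $d$. Together with our lower bounds, it gives the following for a large constant $C$ and $1/\mathrm{poly}(d)\le\epsilon\le1/5$:

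| Messages | Complexity of $\mathcal L(d,Cd\log d)$ |
|---|---|
| classical, randomized, any number of rounds | $\tilde\Theta(d^2)$ |
| quantum | $\tilde\Theta(d)$ |

Thus classical agents can do essentially no better than sending a matrix, while quantum agents pay essentially the length of the answer. Typical square Gaussian systems belong to this class.

The key idea is to regularize the problem towards extremely noisy estimates of its own solution. The noise is nearly unbiased and spread over all directions, and only the ill-conditioned directions respond to it. Each regularization improves the conditioning, so the next estimates are cheaper.

Section 2 analyzes ADM on two subspaces. Section 3 introduces QADM, and Section 4 bounds its communication. Section 5 gives the lower bounds, Section 6 discusses related work, Section 7 treats random dense systems, and Section 8 concludes. Proofs are in the appendices.

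## 2. Analysis for ADM on Two Subspaces

Suppose Alice knows a vector $b$, a shift $s\in[0,1]$ and a scale $\gamma\ge3$, and wants $x_b=(M+sI)^{-1}b$. We split the equation with a multiplier $y$ and homogenize it with a scalar $\tau$. This gives two subspaces of $\mathbb R^{2d+1}$:

$$\mathcal A=\{(x,y,\tau):(M_A+sI)x-y-\tau b/\gamma=0\},\qquad \mathcal B=\{(x,y,\tau):M_Bx+y=0\}. \tag{2}$$

Alice knows $\mathcal A$ and Bob knows $\mathcal B$. Let $R_{\mathcal A},R_{\mathcal B}$ be the orthogonal reflections that fix them. The symmetric, or Peaceman–Rachford, form of ADM (Lions & Mercier, 1979) for their indicator functions is

$$w_{t+1}=R_{\mathcal B}R_{\mathcal A}w_t,\qquad w_0=(0,0,1). \tag{3}$$

Write $\bar w_T=\frac1T\sum_{t=0}^{T-1}w_t$, and let $[w]_x$ denote the $x$-block of $w$.

### 2.1. Rate of Convergence

**Lemma 1** *If $\|x_b\|\le2$ and $\sigma_1(M+sI)\ge\sigma>0$, then*

$$\big\|\gamma[\bar w_T]_x-x_b\big\|\le\frac{16}{\gamma^2}+\frac{12}{\sigma T}.$$

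The first term is the price of homogenization. The second is the $O(1/T)$ rate of averaged ADM.

### 2.2. Sampling the Averaged Iterate

Iteration (3) is unitary, so it can run on the amplitudes of a small register. Let $D$ be the least power of two with $D\ge2d+2$. Embed $\mathbb R^{2d+1}$ in $\mathbb R^D$, let $e_\circ$ be a spare basis vector, and extend both reflections by the identity. One *sample* is produced as follows.

1. Alice draws $t$ uniformly from $\{0,\dots,T-1\}$ and prepares $(e_\circ+w_0)/\sqrt2$ on $\log_2D$ qubits.
2. The agents repeat $t$ times: Alice applies $R_{\mathcal A}$ and sends the register, and Bob applies $R_{\mathcal B}$ and returns it.
3. Alice multiplies the amplitudes by independent random signs, applies the Hadamard transform and measures. Let $\omega\in\{\pm1\}^D$ be the entrywise product of her signs with the observed row of the $\pm1$ Hadamard matrix. She records $\xi=\omega_\circ[\omega]_x\in\{\pm1\}^d$.

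**Lemma 2** *The sample satisfies $\mathbb E\xi=[\bar w_T]_x$ and $\mathbb E\,\xi\xi^\top\preceq2I$.*

A sample is therefore an unbiased one-bit quantization of all $d$ coordinates, and it costs at most $2T\log_2D$ qubits. Averaging about $d$ samples with $T\approx\|M^{-1}\|$ would recover the old bound.

## 3. Quantum ADM

We make three assumptions, all of which are removed in Theorem 2.

(a) $M$ is monotone, that is, $\langle Mx,x\rangle\ge0$ for all $x$.

(b) $\|M^{-1}\|_*\le N=2^L$ for an integer $L\ge1$.

(c) Alice knows the right-hand side $b_0$, and $\|M^{-1}b_0\|\le1$.

Put $J=L+1$, $\gamma=32\sqrt J$, $s_0=0$ and $s_l=2^l/N$ for $1\le l\le L$. The iteration counts and sample sizes are

$$T_l=768\,JN2^{-l},\qquad m_l=2^{25+l}J^2. \tag{4}$$

At level $l=0,\dots,L$, QADM draws $m_l$ independent samples $\xi_1,\dots,\xi_{m_l}$ with parameters $(b_l,s_l,\gamma,T_l)$. Alice then sets

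$$\tilde x_l=\frac{\gamma}{m_l}\sum_{i=1}^{m_l}\xi_i,\qquad b_{l+1}=b_l+(s_{l+1}-s_l)\tilde x_l\quad(l<L). \tag{5}$$

The output is $\tilde x_L$. Bob applies the same reflection throughout.

Let $x_l=(M+s_lI)^{-1}b_l$ be the exact solution at level $l$. When (1) is the equation $\nabla f+\nabla g=0$ for convex quadratics, $x_l$ minimizes

$$f(x)+g(x)+\sum_{j<l}\frac{s_{j+1}-s_j}{2}\|x-\tilde x_j\|^2.$$

The early centers $\tilde x_j$ have errors of nearly $\sqrt d$. Nevertheless, (5) gives

$$x_{l+1}-x_l=G_l(\tilde x_l-x_l),\qquad G_l=(s_{l+1}-s_l)(M+s_{l+1}I)^{-1}, \tag{6}$$

and we will see that $\|G_l\|_F^2\le2^l$. So about $2^l$ samples keep the solution in place at level $l$, and each needs about $N/2^l$ iterations.

## 4. Communication Analysis of QADM

### 4.1. General Linear Systems

**Theorem 1** *Under assumptions (a)–(c), QADM performs $O(N\log^4N)$ iterations of (3), and $\|\tilde x_L-M^{-1}b_0\|\le1/16$ with probability at least $7/8$.*

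Iterative refinement turns this into the main result.

**Theorem 2** *For every $\epsilon\in(0,1]$, the class $\mathcal L(d,N)$ can be solved with $O(N\log^7(N/\epsilon))$ qubits and success probability at least $0.9$. Both agents learn the output.*

No sparsity, symmetry or monotonicity is assumed, and the agents need no spectral information beyond $N$. We have not optimized the constants or the logarithms.

### 4.2. Convex Quadratic Functions

Consider minimizing $f(x)+g(z)$ subject to $x=z$, where $f$ and $g$ are convex quadratics, possibly restricted to affine sets. The maps $2\,\mathrm{prox}_f-I$ and $2\,\mathrm{prox}_g-I$ are affine, with linear parts $S_f,S_g$ of norm at most one and constant terms $c_f,c_g$. The fixed-point equations of ADM are

$$u-S_fv=c_f,\qquad v-S_gu=c_g, \tag{7}$$

and the minimizer is $(u+v)/2$. After scaling, (7) has the form (1). For any $d\times d$ contractions $S,S'$ with $I-SS'$ invertible,

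$$\begin{pmatrix}I&-S\\-S'&I\end{pmatrix}^{-1}=\begin{pmatrix}0&0\\0&I\end{pmatrix}+\begin{pmatrix}I\\S'\end{pmatrix}(I-SS')^{-1}\begin{pmatrix}I&S\end{pmatrix}, \tag{8}$$

which has nuclear norm at most $d+2\|(I-SS')^{-1}\|_*$. Theorem 2 therefore applies with $N=O(d+\|(I-S_fS_g)^{-1}\|_*)$. Without constraints, this can be expressed through the Hessian.

**Theorem 3** *Let $f(x)=\frac12x^\top H_fx-a_f^\top x$ and $g(x)=\frac12x^\top H_gx-a_g^\top x$ be convex, with $\|a_f\|,\|a_g\|\le1/2$. Suppose $H=H_f+H_g$ satisfies $\operatorname{tr}H\le N$ and $\operatorname{tr}H^{-1}\le N$. Then the minimizer of $f+g$ can be found to accuracy $\epsilon$ with $\tilde O(N)$ qubits.*

Choosing the ADM penalty amounts to rescaling $f$ and $g$ together. The choice that equalizes the two traces gives $N=d\sqrt{\bar\kappa}$, where $\bar\kappa$ is the ratio of the *arithmetic mean to the harmonic mean* of the eigenvalues of $H$. The corresponding bound for accelerated gradient methods has the ratio of the largest to the smallest eigenvalue in its place.

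## 5. Lower Bounds

### 5.1. Classical Protocols

**Theorem 4** *There is an absolute constant $C$ such that every classical randomized protocol solving $\mathcal L(d,Cd\log d)$ uses $\Omega(d^2)$ bits. This holds with public coins, with any number of rounds, and even for $\epsilon=\sqrt d/1000$.*

The hard instances have solutions of norm about $\sqrt d$, so constant relative accuracy is already hard. Their equations are divided between the agents, so they are also distributed least squares problems.

Bob can always send his rounded input with $O(d^2\log(N/\epsilon))$ bits. This gives the first row of the table.

### 5.2. Quantum Protocols

Conveying $d$ bits with probability $2/3$ takes $\Omega(d)$ qubits, even with interaction and entanglement (Nayak & Salzman, 2006). Take $M_A=I$, $M_B=0$ and $h_A=0$, and let $h_B$ range over $2^d$ points of the unit ball at mutual distance at least $1/2$. With Theorem 2, this gives the second row of the table.

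For methods that reach Bob only through his reflection, the nuclear norm is the right measure for every spectrum.

**Theorem 5** *Fix $0<\sigma_1\le\dots\le\sigma_d\le1$. Consider a quantum algorithm that knows $M_A$ and $b_0$ and accesses $M_B$ only through controlled calls to $R_{\mathcal B}$. Suppose it has the accuracy and success probability of Theorem 1 whenever (a) and (c) hold and $\sigma_i\le\sigma_i(M)\le2\sigma_i$ for all $i$. Then it makes $\Omega\big(\sum_i\sigma_i^{-1}/\log(2d)\big)$ calls.*

## 6. Connections to Related Work

**Quantum linear solvers.** The ingredients of Section 2 are known. Iteration (3) is a quantum walk in the sense of Szegedy (2004). Lemma 1 is an averaged form of the effective spectral gap lemma of Lee et al. (2011). Homogenizing a system and projecting onto its kernel is the approach of Dalzell (2024). Lemma 2 is a simple classical shadow (Huang et al., 2020).

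Earlier solvers with classical output apply tomography to the solution state (Kerenidis & Prakash, 2020; van Apeldoorn et al., 2023), and so pay the condition number on every copy. The new step is (5), which uses early measurements to make later copies cheaper. To our knowledge, no nuclear norm bound was known.

**Growing proximal terms.** Online ADM uses a growing proximal weight for strongly convex losses (Wang & Banerjee, 2012). Recursive regularization (Allen-Zhu, 2018) adds quadratic terms with doubling weights, centered at approximate minimizers. Our centers are far from the minimizer, and the analysis relies on their mean and covariance, in the spirit of stochastic localization (Eldan, 2013).

**Classical lower bounds.** The two-agent bounds of Tsitsiklis & Luo (1987) and Alistarh & Korhonen (2021) are nearly linear in $d$. Arjevani & Shamir (2015) bound the number of rounds under a span assumption, prove a quadratic bound for one round, and ask for assumption-free bounds for many rounds. Quadratic bounds are also known for one-pass streaming (Dagan et al., 2019), for finite fields (Li et al., 2014), and for exact solutions, whose description is itself quadratically long (Vempala et al., 2020; see also Ghadiri et al., 2024).

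Our proof of Theorem 4 applies hypercontractivity to rectangles, following Klartag & Regev (2011) and Arunachalam et al. (2023). It transfers a Gaussian estimate to the unitary group, as do Ellis et al. (2024). General level inequalities are too weak for our purpose. We prove a stronger one for exterior powers, using a bound on fermion pairs that goes back to Yang (1962).

## 7. Random Dense Systems

A random square matrix has condition number of order $d$, but few of its singular values are that small (Szarek, 1991). Perturbing an arbitrary matrix likewise leaves few small singular values. In this section we also count local work, in the model with quantum random access memory (QRAM), where stored classical data can be read in superposition at polylogarithmic cost.

**Theorem 6** *(i) With QRAM, a system with $\|M\|,\|h\|\le1$ and $\|M^{-1}\|_*\le N$ can be solved on one machine in time $\tilde O(dN)$.*

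*(ii) Let $M=M_0+\delta Z/\sqrt d$, where $\|M_0\|\le1$, $0<\delta\le1$ and $Z$ has independent standard normal entries. With probability at least $0.9$, $\|M\|=O(1)$ and $\|M^{-1}\|_*=O(d\log(2d)/\delta)$. In that event, for $\|h\|\le1$, the system can be solved in time $\tilde O(d^2/\delta)$, or with $\tilde O(d/\delta)$ qubits under any division of the rows.*

For constant $\delta$, the time is nearly linear in the size of the input. State preparation followed by tomography and refinement takes time $\tilde O(d\|M\|_F\|M^{-1}\|)=\tilde O(d^{2.5})$ on these systems. The best classical bound we know of is matrix multiplication time.

## 8. Conclusions

Quantum messages reduce the cost of solving a shared linear system from $\tilde O(d\|M^{-1}\|)$ to $\tilde O(\|M^{-1}\|_*)$, with classical input and output. On a class containing typical random systems, the gain over all classical protocols is nearly quadratic, which is the largest possible.

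The results concern affine optimality conditions, so for other convex objectives they apply only to Newton steps. There is no gain when a constant fraction of the singular values are close to the smallest. Whether unrestricted quantum protocols can help in that case remains open.

## A. Proofs for ADM on Two Subspaces

*Proof of Lemma 1:* Let $v=(x_b,-M_Bx_b)/\gamma$. Then $\|v\|^2\le8/\gamma^2$ and $(v,1)\in\mathcal A\cap\mathcal B$. The projection of $w_0$ onto this line is $w^*=(v,1)/(1+\|v\|^2)$, and

$$\|\gamma[w^*]_x-x_b\|\le\|x_b\|\|v\|^2\le16/\gamma^2.$$

The vector $u=w_0-w^*=(u_x,u_y,u_\tau)$ lies in $\mathcal B$, is orthogonal to $(v,1)$, and has norm at most $\|v\|$. Define

$$\lambda=(M+sI)^{-\top}(u_x-M_B^\top u_y),$$
$$p=\big((M_A+sI)^\top\lambda,\,-\lambda,\,-\langle b,\lambda\rangle/\gamma\big)\in\mathcal A^\perp,\qquad q=\big(M_B^\top(\lambda+u_y),\,\lambda+u_y,\,0\big)\in\mathcal B^\perp.$$

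The first two blocks of $p+q$ agree with those of $u$. Both vectors are orthogonal to $(v,1)$, so $p+q=u$. Moreover $\|\lambda\|\le\sqrt2\|u\|/\sigma\le4/(\gamma\sigma)$ and $\|b\|\le6$. Hence $\|p\|\le3\|\lambda\|\le12/(\gamma\sigma)$.

Let $Q=R_{\mathcal B}R_{\mathcal A}$. Then $Qp=-R_{\mathcal B}(u-q)=-u-q=p-2u$, and $Qw^*=w^*$. The average telescopes:

$$\bar w_T-w^*=\frac1{2T}\sum_{t=0}^{T-1}(Q^tp-Q^{t+1}p).$$

Its norm is at most $\|p\|/T$, which proves the claim. ∎

*Proof of Lemma 2:* Given $t$, the state before step 3 is $\phi=(e_\circ+w_t)/\sqrt2$. For each $\omega$ and each of the $D$ Hadamard rows, exactly one choice of signs produces $\omega$. That row is then observed with probability $\langle\omega,\phi\rangle^2/D$. So $\Pr(\omega)=2^{-D}\langle\omega,\phi\rangle^2$.

The fourth moments of independent signs give $\mathbb E\,\omega_\circ\omega_i=2\phi_\circ\phi_i=(w_t)_i$ for $i$ in the $x$-block. For $a$ supported on that block, they give

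$$\mathbb E\langle\omega,a\rangle^2=\|a\|^2+2\langle a,\phi\rangle^2-2\sum_ia_i^2\phi_i^2\le2\|a\|^2.$$

Now average over $t$. ∎

## B. Proofs of the Communication Bounds

*Proof of Theorem 1:* Monotonicity gives $(M+sI)^\top(M+sI)\succeq M^\top M+s^2I$. Together with $\sigma_1(M)\ge1/N$, this shows that $\sigma_1(M+s_lI)\ge2^l/N$ for all $l$. For $l<L$, it also gives $\|G_l\|\le1$ and

$$\|G_l\|_F^2\le\sum_i\frac{s_{l+1}^2}{\sigma_i(M)^2+s_{l+1}^2}\le\sum_i\frac{s_{l+1}}{2\sigma_i(M)}\le2^l.$$

Set $G_L=I$ and $x_{L+1}=\tilde x_L$, so that the recursion in (6) also holds for $l=L$. Since $d\le2N$, we have $\|G_l\|_F^2\le2^{l+1}$ at every level.

Let $\mathbb E_l$ denote expectation given the levels before $l$. Define the martingale differences $\zeta_l=G_l(\tilde x_l-\mathbb E_l\tilde x_l)$. Lemma 2 holds for every $b_l$, so

$$\mathbb E\|\zeta_l\|^2\le\frac{2\gamma^2}{m_l}\|G_l\|_F^2\le\frac{2^{-13}}J.$$

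By Doob's inequality, with probability at least $1-2^{10}\cdot2^{-13}=7/8$, every partial sum of the $\zeta_l$ has norm at most $1/32$. Assume this event.

Whenever $\|x_l\|\le2$, Lemma 1 and (4) give

$$\|\mathbb E_l\tilde x_l-x_l\|\le\frac{16}{1024J}+\frac{12}{768J}=\frac1{32J}.$$

If $\|x_j\|\le2$ for all $j\le l$, then summing (6) yields

$$\|x_{l+1}-x_0\|\le\frac1{32}+\frac{l+1}{32J}\le\frac1{16}.$$

In particular $\|x_{l+1}\|\le2$. Induction gives $\|\tilde x_L-x_0\|\le1/16$. The number of iterations is at most $\sum_lm_lT_l=O(NJ^4)$. ∎

*Proof of Theorem 2:* Alice replaces her data by $\begin{pmatrix}0&-M_A^\top\\M_A&0\end{pmatrix}$ and $(0,h_A)$, and Bob does likewise. The new system is skew-symmetric, hence monotone. Its solution is $(x^*,0)$, and the nuclear norm of the inverse doubles. After increasing $N$ by a factor of at most four, we may assume (a) and (b).

Let $\rho_k=2N2^{-k}$ and $K=\lceil\log_2(2N/\epsilon)\rceil$. The agents maintain a shared vector $\hat x_k$ with $\|\hat x_k-x^*\|\le\rho_k$, starting from $\hat x_0=0$.

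In stage $k$, Bob sends $h_B-M_B\hat x_k$ with error at most $\rho_k/(16N)$. Alice adds her own residual and obtains $r$ with

$$\|M^{-1}r-(x^*-\hat x_k)\|\le\rho_k/16.$$

Then $b_0=r/(2\rho_k)$ satisfies (c). The agents run QADM $O(\log K)$ times. With probability at least $1-1/(10K)$, more than half of the outputs are within $1/16$ of $M^{-1}b_0$. Alice picks an output $z$ that is within $1/8$ of more than half of the outputs, or $z=0$ if there is none. In the event above, $\|z-M^{-1}b_0\|\le3/16$.

She projects $\hat x_k+2\rho_kz$ onto the ball of radius $2N$, which contains $x^*$. She rounds the result with error at most $\rho_k/16$ and sends it as $\hat x_{k+1}$. The new error is at most $(\frac38+\frac1{16}+\frac1{16})\rho_k=\rho_{k+1}$.

All $K$ stages succeed with probability at least $0.9$. Each uses $O(N\log^5N\log K)$ qubits and $O(d\log(N/\epsilon))$ bits. ∎

*Proof of Theorem 3:* Here $S_f=(I+H_f)^{-1}(I-H_f)$ and $c_f=2(I+H_f)^{-1}a_f$, and similarly for $g$. If $(u,v)$ solves (7), then $x=(u+v)/2$ satisfies $\nabla f(x)=v-x$ and $\nabla g(x)=u-x$. So $x$ is the minimizer. Direct multiplication gives

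$$(I-S_fS_g)^{-1}=\tfrac12(I+H_g)H^{-1}(I+H_f).$$

Since $H_fH^{-1}H_f\preceq H_f$,

$$\|H^{-1/2}(I+H_f)\|_F\le\sqrt{\operatorname{tr}H^{-1}}+\sqrt{\operatorname{tr}H_f}\le2\sqrt N,$$

and the same holds for $H_g$. Hence $\|(I-S_fS_g)^{-1}\|_*\le2N$. Also $d\le N$ by Cauchy–Schwarz. By (8), system (7) divided by $\sqrt2$ lies in $\mathcal L(2d,8N)$, and Theorem 2 applies. ∎

## C. Proof of the Classical Lower Bound

The agents receive independent Haar unitary matrices $U,V$, and the solution is a power series in $UV$. We find a component of this series that carries a constant fraction of its squared norm and is nearly uncorrelated with every short transcript.

### C.1. Moments of Exterior Powers

Let $\Lambda^kZ$ be the restriction of $Z^{\otimes k}$ to the antisymmetric tensors.

**Lemma 3** *Let $U$ be Haar distributed on $\mathrm U(n)$, and let $1\le k\le n$ and $p\ge2$ be integers. For every operator $B$ on $\Lambda^k\mathbb C^n$,*

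$$\|\operatorname{tr}(B\Lambda^kU)\|_{L^{2p}}\le\big(e(p+k)/n\big)^{k/2}\|B\|_F.$$

*Proof:* **A contraction bound.** Let $S$ be a tensor with $\ell$ pairs of row and column indices, antisymmetric in the column indices. Contracting one column index with a unit vector gives a tensor of norm at most $\ell^{-1/2}\|S\|$. To see this, rotate the vector to $e_1$. Each nonzero entry of $S$ has at most one column index equal to $1$, and the $\ell$ positions carry equal mass.

Write $S[\alpha]$ for the slice in which the last pair equals $\alpha$. Let $X=\sum_i\varsigma_iu_iv_i^\top$ be a singular value decomposition, and let $S_i$ be the contraction of the last row index of $S$ with $u_i$. Each $S_i$ is still antisymmetric in the column indices, and $\sum_i\|S_i\|^2\le\|S\|^2$. Therefore

$$\Big\|\sum_\alpha X_\alpha S[\alpha]\Big\|\le\ell^{-1/2}\sum_i\varsigma_i\|S_i\|\le\ell^{-1/2}\|X\|_F\|S\|. \tag{9}$$

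**Gaussian matrices.** Let $Z$ have independent standard complex Gaussian entries. Extend $B$ by zero to $(\mathbb C^n)^{\otimes k}$. Then $\operatorname{tr}(B\Lambda^kZ)$ is the contraction of a tensor $\Phi_k$ with $k$ copies of $Z$. This tensor has norm $\|B\|_F$ and is antisymmetric in its row indices and in its column indices, hence symmetric in the pairs. Let $\Phi_\ell$ be its contraction with $k-\ell$ copies of $Z$. Then

$$\Phi_\ell=\sum_\alpha Z_\alpha\Phi_{\ell+1}[\alpha],\qquad \frac{\partial\Phi_\ell}{\partial Z_\alpha}=(k-\ell)\Phi_{\ell+1}[\alpha].$$

Put $Y_\ell=\|\Phi_\ell\|^2$. Substitute the first identity into one factor of $Y_\ell^p$, and integrate by parts using $\mathbb E[Z_\alpha F]=\mathbb E[\partial F/\partial\bar Z_\alpha]$. This gives

$$\mathbb EY_\ell^p=(k-\ell)\,\mathbb E\Big[Y_\ell^{p-1}Y_{\ell+1}+(p-1)Y_\ell^{p-2}\sum_\alpha|\langle\Phi_{\ell+1}[\alpha],\Phi_\ell\rangle|^2\Big].$$

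By (9) and duality, the last sum is at most $Y_\ell Y_{\ell+1}/(\ell+1)$. Hölder's inequality then yields

$$\|Y_\ell\|_{L^p}\le\frac{(k-\ell)(\ell+p)}{\ell+1}\|Y_{\ell+1}\|_{L^p}.$$

Multiplying over $\ell=0,\dots,k-1$, we obtain

$$\|\operatorname{tr}(B\Lambda^kZ)\|_{L^{2p}}^2\le(p+k)^k\|B\|_F^2. \tag{10}$$

**Unitary matrices.** In the polar decomposition $Z=UP$, the factor $U$ is Haar and independent of $P$. The law of $P$ is invariant under unitary conjugation, so $\mathbb E\Lambda^kP=\chi I$ by Schur's lemma. Taking traces and using the AM–GM and Jensen inequalities,

$$\chi\ge\mathbb E(\det P)^{k/n}\ge\exp\big(\tfrac kn\,\mathbb E\log\det P\big).$$

The variable $(\det P)^2$ is distributed as a product of independent Gamma variables with shapes $1,\dots,n$. With $\psi$ the digamma function,

$$2\,\mathbb E\log\det P=\sum_{i=1}^n\psi(i)=n(\psi(n+1)-1)\ge n\log(n/e).$$

Thus $\chi\ge(n/e)^{k/2}$. Since $\mathbb E[\operatorname{tr}(B\Lambda^kZ)\mid U]=\chi\operatorname{tr}(B\Lambda^kU)$, the lemma follows from (10) and Jensen's inequality. ∎

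### C.2. An Unpredictable Component of the Solution

Let $n=1000m$ and $r=1-1/n$. Alice holds $U$ and Bob holds $V$, independent and Haar on $\mathrm U(n)$. Put $W=UV$ and

$$x^*=(I-rW)^{-1}e_1=\sum_{j\ge0}r^jW^je_1.$$

**Lemma 4** *Suppose a classical protocol uses at most $20m^2$ bits, and $y\in\mathbb C^n$ is a function of its transcript and public coins with $\|y\|\le n$. If $m$ is large enough, then $\mathbb E\|y-x^*\|^2\ge m/3$.*

*Proof:* For $1\le k\le n$ and $a\ge0$, let $\pi=\pi_{k,a}$ be the irreducible representation with hook partition $\lambda=(a+1,1^{k-1})$. Write $j=k+a$ for its degree and $\dot\pi$ for its derivative. We use three standard facts (Fulton & Harris, 1991).

- By Pieri's rule, $\pi_{k,a}$ is a subrepresentation of $\Lambda^k\otimes\mathrm{Sym}^a$. In particular, $\|\dot\pi(X)\|\le j\|X\|$.
- By the Murnaghan–Nakayama rule, $\operatorname{tr}W^j=\sum_{k+a=j}(-1)^{k-1}\operatorname{tr}\pi_{k,a}(W)$ for every invertible $W$.
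- With $E_{il}$ the matrix units, the Casimir operator $\sum_{i,l}\dot\pi(E_{il})\dot\pi(E_{li})$ is the scalar $\sum_i\lambda_i(\lambda_i+n+1-2i)=j(n+a-k+1)$.

In the second fact, replace $W$ by $e^{tE_{1i}}W$ and differentiate at $t=0$. This gives

$$W^je_1=\sum_{k+a=j}g_{k,a},\qquad (g_{k,a})_i=\frac{(-1)^{k-1}}j\operatorname{tr}\big(\dot\pi(E_{1i})\pi(W)\big).$$

By Schur orthogonality, the $g_{k,a}$ have mean zero and are mutually orthogonal in $L^2$. By the third fact and symmetry among the coordinates,

$$\mathbb E\|g_{k,a}\|^2=\frac{\sum_i\|\dot\pi(E_{1i})\|_F^2}{j^2\dim\pi}=\frac{n+a-k+1}{nj}.$$

Let $g$ be the sum of the $10m^2$ terms with $10m\le k<20m$ and $0\le a<m$. For these terms $j<21m$ and $r^j\ge0.97$. Hence

$$\nu:=\mathbb E\|g\|^2\ge0.46\,m,\qquad \mathbb E\langle g,x^*\rangle\ge0.97\,\nu. \tag{11}$$

Fix one of these representations $\pi$, and let $p=10m$. We claim that every function $\alpha:\mathrm U(n)\to[0,1]$ satisfies

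$$\|\mathbb E\,\alpha(U)\pi(U)\|_F\le e^{-4.5m}(\mathbb E\alpha)^{1-1/(2p)}. \tag{12}$$

Indeed, $e(p+k)/n\le0.03e<e^{-2.5}$. For any complex function $\varphi$ with $|\varphi|\le\alpha$, duality, Hölder's inequality and Lemma 3 give

$$\|\mathbb E\,\varphi(U)\Lambda^kU\|_F\le e^{-12.5m}(\mathbb E\alpha)^{1-1/(2p)}.$$

Apply this with $\varphi$ equal to $\alpha$ times each entry of the unitary matrix $\mathrm{Sym}^aU$, and sum the squares. That matrix has dimension at most $\binom{n+m}m\le(1001e)^m\le e^{8m}$, so the first fact yields (12).

Now fix the public coins. A transcript $\tau$ has conditional probability $\alpha_\tau(U)\beta_\tau(V)$, with both factors in $[0,1]$. Its overall probability is $P_\tau=\mathbb E\alpha_\tau\,\mathbb E\beta_\tau$. We also have

$$\langle g_{k,a},y\rangle=\pm j^{-1}\operatorname{tr}\big(\dot\pi(e_1y^\dagger)\pi(U)\pi(V)\big),\qquad\|\dot\pi(e_1y^\dagger)\|\le jn.$$

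Apply (12) to both agents, and then Hölder's inequality over the at most $2^{20m^2}$ transcripts:

$$|\mathbb E\langle g_{k,a},y\rangle|\le ne^{-9m}\sum_\tau P_\tau^{1-1/(2p)}\le ne^{-9m}\,2^{20m^2/(20m)}\le ne^{-8m}.$$

Summing over $(k,a)$ and averaging over the coins gives $|\mathbb E\langle g,y\rangle|=o(1)$. By (11) and Cauchy–Schwarz,

$$\mathbb E\|y-x^*\|^2\ge(0.97\nu-o(1))^2/\nu\ge m/3.\qquad∎$$

### C.3. Proof of Theorem 4

Let $m=\lfloor d/4000\rfloor$. Give Alice the equations $x-Uz=e_1$ and Bob the equations $z-rVx=0$. Divide them by $\sqrt2$, separate real and imaginary parts, and let Alice set the remaining $d-4n$ variables to zero. This is an instance of (1), and the $x$-block of its solution is the vector $x^*$ of Section C.2.

The expected eigenvalue density of $W$ is uniform on the circle, so

$$\mathbb E\|(I-rW)^{-1}\|_*=\frac n{2\pi}\int_0^{2\pi}\frac{d\theta}{|1-re^{i\theta}|}=O(n\log n).$$

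Put $K=1000$. By (8) and Markov's inequality, for a large enough $C$ the instance lies in $\mathcal L(d,Cd\log d)$ except with probability $K^{-4}$.

We also need a fourth moment. The Poisson kernel expansion gives

$$(1-r^2)\|x^*\|^2=1+2\operatorname{Re}\sum_{j\ge1}r^j(W^j)_{11}.$$

The hook expansion gives $\mathbb E|\operatorname{tr}W^j|^2\le n$. By conjugation invariance,

$$\mathbb E|(W^j)_{11}|^2=\frac{\mathbb E|\operatorname{tr}W^j|^2+n}{n(n+1)}\le\frac2n.$$

Invariance under $W\mapsto e^{i\theta}W$ removes all cross terms. Hence

$$(1-r^2)^2\,\mathbb E\|x^*\|^4\le1+\frac4n\cdot\frac{r^2}{1-r^2}\le3,$$

and so $\mathbb E\|x^*\|^4\le3n^2$.

Suppose a protocol with $B$ bits solves the class with $\epsilon=\sqrt d/1000$. Run it a constant number of times, cutting each run off at $B$ bits. Let Alice select an output by majority, as in the proof of Theorem 2. On instances of the class, her error is at most $3\epsilon$ except with probability $K^{-4}$. She projects the $x$-block onto the ball of radius $K\sqrt n$. She then sends the nearest point $y$ of an $\epsilon$-net of that ball, which takes $O(d)$ bits.

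We have $\|y-x^*\|\le4\epsilon$ unless the instance is outside the class, the protocol fails, or $\|x^*\|>K\sqrt n$. These events have total probability at most $5K^{-4}$. On them, use $\|y-x^*\|^2\le2K^2n+2\|x^*\|^2$ and Cauchy–Schwarz. Since $d\le8000m$,

$$\mathbb E\|y-x^*\|^2\le16\epsilon^2+\frac{(10+2\sqrt{15})\,n}{K^2}\le0.128m+0.018m<m/3.$$

Lemma 4 now forces $O(B+d)>20m^2$, so $B=\Omega(d^2)$. ∎

## D. Proofs of Theorems 5 and 6

*Proof of Theorem 5:* We use the adversary method of Ambainis (2002). Fix $k\le d$, let $z\in\{0,1\}^k$ be uniform, and set $z_i=0$ for $i>k$. Take

$$M_A=\operatorname{diag}(\sigma_i),\qquad M_B=\operatorname{diag}(\sigma_iz_i),\qquad b_0=k^{-1/2}(\sigma_1,\dots,\sigma_k,0,\dots,0).$$

For $i\le k$, the solution has coordinate $k^{-1/2}/(1+z_i)$. Rounding an output with error at most $1/16$ recovers all but $k/16$ of the bits. So the expected fraction of wrong bits is at most $3/16$.

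Let $\phi_z$ be the purified state of the algorithm, and let $z^i$ be $z$ with bit $i$ flipped. Define

$$\Psi=\sum_{i\le k}\mathbb E|\langle\phi_z,\phi_{z^i}\rangle|.$$

Initially $\Psi=k$. Two pure states that are distinguished with average error $\eta$ have overlap at most $2\sqrt\eta$. By concavity, at the end $\Psi\le2k\sqrt{3/16}<7k/8$.

The reflections for $z$ and $z^i$ preserve the $(x_i,y_i)$-plane and agree on its complement. They differ in norm by at most $2\sigma_k$. With $\Pi_i$ the projection onto that plane, one call changes $\Psi$ by at most

$$2\sigma_k\sum_i\mathbb E\|\Pi_i\phi_z\|\|\Pi_i\phi_{z^i}\|\le2\sigma_k.$$

So at least $k/(16\sigma_k)$ calls are needed. Finally, $\sum_i\sigma_i^{-1}\le(1+\ln d)\max_k k/\sigma_k$. ∎

*Proof of Theorem 6:* (i) We use two known facts (Gilyén et al., 2019).

- A matrix $X$ with $O(d^2)$ entries can be stored in QRAM in time $\tilde O(d^2)$. A unitary having $X/\|X\|_F$ as a block can then be applied with error $\eta$ in time $\operatorname{polylog}(d/\eta)$.
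- If the nonzero singular values of such a block are at least $\sigma$, the reflection in its kernel can be applied with error $\eta$ using $O(\sigma^{-1}\log(1/\eta))$ calls to that unitary and its inverse, with polylogarithmic overhead per call.

Simulate the protocol of Theorem 2 with $M_B=0$, so that $R_{\mathcal B}$ is a sign change. Abandon a run of QADM if $\|b_l\|>6$. This never happens in the success event of Theorem 1.

The subspace $\mathcal A$ is the kernel of $X=(M+s_lI,\,-I,\,-b_l/\gamma)$. Here $XX^\top\succeq I$ and $\|X\|_F=O(\sqrt d)$, so one iteration takes time $\tilde O(\sqrt d)$. Measuring and recording a sample takes time $\tilde O(d)$.

In total there are $\tilde O(N)$ iterations and samples. There are $\tilde O(1)$ levels and residual computations, each with $\tilde O(d^2)$ classical work. Errors in the unitaries add, so $\eta=1/\mathrm{poly}(N/\epsilon)$ keeps the success probability above $2/3$. The total time is $\tilde O(dN)$.

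(ii) For $2\le k\le d/2$, let $M'$ be $M$ with $k$ rows deleted. Then $\operatorname{tr}(M'M'^\top)^{-1}$ is the sum, over the rows of $M'$, of the inverse squared distance to the span of the other rows. Given the other rows, that distance is the norm of a shifted Gaussian vector in dimension $k+1$ with covariance $(\delta^2/d)I$. Its inverse square has mean at most $d/(\delta^2(k-1))$.

Interlacing gives $\sigma_k(M')\le\sigma_{2k}(M)$. Hence $k\,\sigma_{2k}(M)^{-2}\le\operatorname{tr}(M'M'^\top)^{-1}$, and

$$\mathbb E\,\sigma_{2k}(M)^{-1}\le\frac d{\delta(k-1)}.$$

Summing over $k$ gives $\mathbb E\sum_{i\ge4}\sigma_i(M)^{-1}=O(d\log(2d)/\delta)$. For the three smallest singular values, use the bound $\Pr(\|M^{-1}\|\ge t)\le2.35\,d/(\delta t)$ of Sankar et al. (2006). Together with $\mathbb E\|Z\|\le2\sqrt d$ and Markov's inequality, this gives both norm bounds with probability at least $0.9$. Rescale by a constant and apply part (i) and Theorem 2. ∎
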